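# When Is BIC Strongly Consistent in Geostatistical Model Selection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In regular models with nested samples, a penalty of order $\log\log n$ makes an information criterion almost surely consistent. Geostatistical designs such as $s_i=i/n$ are not nested. We study Gaussian regression with a nugget, where the spatial effect and finitely many independent regressors are Matérn fields of a common known smoothness $\nu$, in dimension $d$ with $(d-2)\nu<d$. For every $n$ the fields are sampled on an evenly spread, increasingly dense design, with new errors or with little overlap between designs. The other covariance parameters may be estimated. We find the almost sure size of the likelihood ratio and an exact series test for the penalty. When the true model competes with a model having one extra variable, BIC is strongly consistent if and only if $\nu>d/2$. The exponential model on the line is the boundary case, and there BIC overfits infinitely often.*

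**Keywords.** *Bayesian information criterion; Law of the iterated logarithm; Mixed-domain asymptotics; Nugget; Strong consistency.*

## 1 Geostatistical Models

Fix $p\ge1$ and $0\le\delta<1$. For each $n$, data are taken at distinct sites $s_{n1},\dots,s_{nn}$ in $D_n=[0,n^{\delta/d}]^d$, according to

$$Z_{ni}=\beta_0+\sum_{j=1}^p\beta_jx_j(s_{ni})+\eta(s_{ni})+\varepsilon_{ni};\quad i=1,\dots,n.\tag{1}$$

The domain is fixed when $\delta=0$ and grows otherwise. The fields $\eta,x_1,\dots,x_p$ do not change with $n$. They are independent zero-mean stationary Gaussian fields with Matérn covariances

$$(2\pi)^{-d}\int_{\mathbb R^d} e^{iu'\xi}\,b\,(\kappa^2+|\xi|^2)^{-\nu-d/2}\,d\xi;\quad u\in\mathbb R^d,$$

where the positive parameters $(b,\kappa)$ equal $(b_\eta,\kappa_\eta)$ for $\eta$ and $(b_j,\kappa_j)$ for $x_j$. The smoothness $\nu>0$ is known and satisfies $(d-2)\nu<d$, which is no restriction on the line or in the plane.

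The errors $\varepsilon_{ni}\sim N(0,\sigma_\varepsilon^2)$, $\sigma_\varepsilon^2>0$, are jointly Gaussian over all $(n,i)$ and independent of the fields. Errors at different sites are uncorrelated. We assume the following for some constant $C$.

**(C1)** $D_n$ has a partition into cells $D_{ni}\ni s_{ni}$ of equal volume and of diameter at most $Cn^{-(1-\delta)/d}$.

**(C2)** Either (a) errors belonging to different $n$ are independent, or (b) for all $n$ and $u\ge1$, at most $Cu^2$ integers $n'\in[n/2,2n]$ are such that designs $n$ and $n'$ share more than $n/u$ sites.

Under (b), the error at a revisited site may be kept. We shall see that the grids of Zhang, Huang and Ing [13] satisfy (C1) and (b).

Let $\mathcal A\subset2^{\{1,\dots,p\}}$ be the class of candidate models. Model $\alpha$ has $p_\alpha$ variables, and its design matrix $X_\alpha$ includes an intercept. Put $\alpha^c=\{j\geq1:\beta_j\ne0\}$ and $\mathcal A^c=\{\alpha\in\mathcal A:\alpha^c\subset\alpha\}$. We assume that $\alpha^c\in\mathcal A$ and $|\mathcal A^c|\ge2$, and set

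$$q=\min\{p_\alpha-p_{\alpha^c}:\alpha\in\mathcal A^c,\ \alpha\ne\alpha^c\}.$$

Thus $q=1$ when all subsets are candidates.

## 2 Generalized Information Criterion

Let $\Sigma(\theta)$ be the covariance matrix of the spatial effect plus error when the nugget variance and Matérn parameters are $\theta=(v,b,\kappa)$. Let $\Theta\subset(0,\infty)^3$ be compact and contain $\theta_0=(\sigma_\varepsilon^2,b_\eta,\kappa_\eta)$. A known covariance corresponds to $\Theta=\{\theta_0\}$. Define

$$\ell(\alpha,\theta)=\log\det\Sigma(\theta)+\min_\beta\,(Z-X_\alpha\beta)'\Sigma(\theta)^{-1}(Z-X_\alpha\beta).$$

The generalized information criterion (GIC) [7] selects a minimizer $\hat\alpha_n$ of $\min_\Theta\ell(\alpha,\theta)+\lambda_np_\alpha$ over $\mathcal A$. BIC has $\lambda_n=\log n$. The criterion is *strongly consistent* if, almost surely, $\hat\alpha_n=\alpha^c$ for all large $n$.

For the exponential model on the line, [13] states that $P(\hat\alpha_n=\alpha^c)\to1$ if $\lambda_n\to\infty$ and $\lambda_n=o(n^{(1+\delta)/2})$. Chang, Huang and Ing [1] developed this theory for estimated and misspecified covariances, again in probability. We ask whether BIC eventually stays at the true model on a single realization of the fields.

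Two classical results suggest different answers. For nested samples, the critical penalty has order $\log\log n$ [3, 9], so BIC succeeds. For independent samples, a law of the single logarithm [4] gives the critical penalty $2\log n$, so BIC fails. In (1) the fields persist while the errors are largely renewed, and neither result applies. To describe this situation, put

$$\gamma=\frac d{2\nu+d},\qquad r(t)=e^{-\delta|t|/2}\,\frac{\sinh\{(1-\gamma)(1-\delta)t/2\}}{(1-\gamma)\sinh\{(1-\delta)t/2\}},\qquad r(0)=1,$$

and let $\Delta_n(\alpha)=\min_\Theta\ell(\alpha^c,\theta)-\min_\Theta\ell(\alpha,\theta)$. The setup of Section 1 is assumed in all statements.

**Theorem 1** *On an extension of the probability space there are independent zero-mean stationary Gaussian processes $Y_1,\dots,Y_p$ with covariance $r$, and standard normal variables $B_{nj}$, such that the following hold almost surely for some $c>0$.*

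*(i) If $\alpha\notin\mathcal A^c$, then $\Delta_n(\alpha)\le-c\,n^{\delta+(1-\delta)\gamma}$ for all large $n$.*

*(ii) If $\alpha\in\mathcal A^c$, then*

$$\Delta_n(\alpha)=\sum_{j\in\alpha\setminus\alpha^c}\big\{\sqrt{1-\gamma}\,Y_j(\log n)+\sqrt\gamma\,B_{nj}\big\}^2+O(n^{-c}).$$

*(iii) If $\alpha\in\mathcal A^c\setminus\{\alpha^c\}$, then*

$$\limsup_{n\to\infty}\frac{\sqrt{\Delta_n(\alpha)}-\sqrt{2\gamma\log n}}{\sqrt{2(1-\gamma)\log\log n}}=1.$$

*Under (C2)(a), $B_{1j},B_{2j},\dots$ are independent for each $j$.*

The nugget therefore supplies the fraction $\gamma$ of the variance of each score, however small $\sigma_\varepsilon^2$ is. The rest of the score moves on the time scale $\log n$. The next theorem locates the critical penalty exactly.

**Theorem 2** *Suppose that $q=1$, $\lambda_n=o(n^{\delta+(1-\delta)\gamma})$, and*

$$\sqrt{\lambda_n}=\sqrt{2\gamma\log n}+\sqrt{1-\gamma}\,\phi_n,$$

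*where $\phi_n$ is nonnegative and nondecreasing for large $n$. Let $\iota=0$ if $\delta=0$ and $\iota=1$ if $\delta>0$. If*

$$\sum_n n^{-1}(1+\phi_n)^\iota\, e^{-\phi_n^2/2}\tag{2}$$

*converges, then GIC is strongly consistent. If it diverges, then $\hat\alpha_n\ne\alpha^c$ infinitely often, almost surely.*

For the usual penalties, Theorem 1 already gives the answer.

**Corollary 1** *GIC with $\lambda_n=a\log n$ is strongly consistent if and only if $aq>2\gamma$. No penalty $\lambda_n=o(\log n)$ is strongly consistent. BIC is strongly consistent if and only if $q\ge2$ or $\nu>d/2$.*

When BIC fails, its mistakes can be counted.

**Theorem 3** *Suppose that $q=1$, and let $\mathcal E_N$ be the number of $n\le N$ at which BIC does not select $\alpha^c$. Almost surely, as $N\to\infty$,*

$$\mathcal E_N=\begin{cases}N^{1/2-\nu/d+o(1)},&\nu<d/2,\\ \exp\big\{(2+o(1))\sqrt{\log N\log\log N}\big\},&\nu=d/2,\\ O(1),&\nu>d/2.\end{cases}$$

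These regimes cannot be seen in the overfitting statistic at a single sample size. When the covariance is known, $\Delta_n(\alpha)$ is exactly $\chi^2_1$ for a model with one superfluous variable, whatever $\nu$ is.

We now return to the example of [13], where $d=1$, $s_{ni}=in^{\delta-1}$ and all covariances are exponential. Here $\nu=\gamma=1/2$, and (C1) is clear. If designs $n$ and $n'\in[n/2,2n]$ share a site, then $(n'/n)^{1-\delta}$ is a fraction $k/l$ in lowest terms, and they share at most $n/l$ sites. Sharing more than $n/u$ sites forces $l<u$ and $k<2u$. Since $k/l$ determines $n'$, condition (C2)(b) holds.

**Corollary 2** *In this example, let $q=1$ and $0\le\delta<1$. Whether errors at revisited sites are kept or redrawn, BIC almost surely overfits infinitely often. For $a\ge0$, the penalty*

$$\lambda_n=\Big\{\sqrt{\log n}+\sqrt{\log\log n+a\log\log\log n}\Big\}^2$$

*is strongly consistent if and only if $a>1$ when $\delta=0$, and if and only if $a>3/2$ when $\delta>0$.*

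Corollary 1 of [13] exhibits a penalty that succeeds only on the faster growing of two domains. For $1<a\le3/2$ we have the reverse: the penalty is strongly consistent only on the fixed domain. All our failure statements concern the full sequence of sample sizes, and make no claim about sparse subsequences such as dyadic grids.

## 3 Proofs

### 3.1 Preliminaries

Rescaling $Z$, $\Theta$ and the $x_j$, we may assume that $\sigma_\varepsilon^2=1$ and $b_j=b_\eta$. The constants $c,C>0$ may change from line to line. Bounds on random quantities hold almost surely, possibly with random implied constants.

We often omit $n$, and write $x_j,\eta,\varepsilon$ also for the sampled vectors. Put $e=\eta+\varepsilon$, $K=\operatorname{var}(\eta)$, $K_j=\operatorname{var}(x_j)$ and $\Sigma=\Sigma(\theta_0)=1+K$, where $1$ denotes an identity. Comparison of spectral densities gives

$$cK\le K_j\le CK,\qquad c\Sigma\le\Sigma(\theta)\le C\Sigma;\quad\theta\in\Theta.\tag{3}$$

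A variable $F$ in the Gaussian chaos of order at most two satisfies [5, Theorem 6.7]

$$P\{|F|>u(EF^2)^{1/2}\}\le Ce^{-cu}.\tag{4}$$

By the Borel–Cantelli lemma, any polynomial number of such variables at stage $n$ are simultaneously $O((EF^2)^{1/2}\log n)$.

This bound can be made uniform in $\theta$. The entries of $\Sigma(\theta)$ are uniformly Lipschitz in $\theta$, and $\Sigma(\theta)\ge c$. Hence $\log\det\Sigma(\theta)$ and $y'\Sigma(\theta)^{-1}z$ have Lipschitz constants $O(n^2\log n)$ when $|y|^2+|z|^2=O(n\log n)$, as holds for all data vectors below. Bounds on a net of mesh $n^{-4}$, which has polynomial size, thus extend to all $\theta$ with error $O(1/n)$.

For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Hilbert–Schmidt norm and inner product. For a bounded real even function $\psi$, let $[\psi]$ be the corresponding Fourier multiplier on $L^2(\mathbb R^d)$, and write $\int\psi$ for $(2\pi)^{-d}\int\psi(\xi)d\xi$. With $1_D$ denoting multiplication by an indicator,

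$$\langle1_D[\psi],1_{D'}[\psi']\rangle=|D\cap D'|\int\psi\psi'.$$

Set $P=P_n=1_{D_n}$, $V=n^\delta$, $m=n^{1-\delta}$, $\omega=(b_\eta m)^{1/(2\nu+d)}$, and

$$g_n(\xi)=\frac1{1+|\xi/\omega|^{2\nu+d}},\qquad h_n=\sqrt{g_n(1-g_n)},\qquad I_n=V\int g_n.$$

By scaling, $\int g_n$ is a constant times $m^\gamma$. So $I_n$ is a constant times $n^{\delta+(1-\delta)\gamma}$, and $I_n=o(n)$.

For $n<n'$ and $m'=(n')^{1-\delta}$, we have $g_ng_{n'}=(m'g_n-mg_{n'})/(m'-m)$. Integrating this identity, and also letting $m'\to m$, gives

$$\|P[g_n]\|^2=(1-\gamma)I_n,\qquad\|P[h_n]\|^2=\gamma I_n,\qquad\langle\Gamma_n,\Gamma_{n'}\rangle=r(\log(n'/n)),\tag{5}$$

where $\Gamma_n=P_n[g_n]/\sqrt{(1-\gamma)I_n}$.

### 3.2 The Kriging Operator

Let $f$ and $f_j$ be the spectral densities of $\eta$ and $x_j$. Let $k_s\in L^2(\mathbb R^d)$ be the translate by $s$ of the inverse Fourier transform of $\sqrt f$, and put $M_j=[\sqrt{f_j/f}]$. We may write

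$$\eta(s)=W(k_s),\qquad x_j(s)=W_j(M_jk_s),$$

with independent Gaussian white noises $W,W_1,\dots,W_p$.

Define $S:L^2\to\mathbb R^n$ by $(Sy)_i=\langle k_{s_{ni}},y\rangle$, so that $SS^*=K$. Let $J:\mathbb R^n\to L^2$ be the isometry $Jz=\sqrt m\sum_iz_i1_{D_{ni}}$. Put

$$G=S^*\Sigma^{-1}S,\qquad R=J\Sigma^{-1}S.$$

Both are contractions, and $G=G^2+R^*R$. We write $X\approx X'$ if $\|X-X'\|=O(n^{-c}\sqrt{I_n})$. The following approximation is in the spirit of the eigenvalue asymptotics of Widom [12].

**Lemma 1** *We have $G\approx P[g_n]$ and $R\approx P[h_n]$.*

*Proof. Step 1: removing the design.* With $A=JS$, we have $R=(1+AA^*)^{-1}A$ and $G=A^*R$. Let $a=\sqrt{mf}$ and

$$\bar A=P[a],\qquad\Omega=1+\bar A\bar A^*,\qquad\bar R=\Omega^{-1}\bar A,\qquad\bar G=\bar A^*\bar R.$$

Since $(d-2)\nu<d$, we can choose $\varrho$ with $\gamma\nu<\varrho<\min(\nu,1)$. Then $E\{\eta(s)-\eta(s')\}^2\le C|s-s'|^{2\varrho}$. As $I_n\asymp nm^{-2\gamma\nu/d}$, (C1) gives

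$$\|A-\bar A\|^2=m\sum_i\int_{D_{ni}}E\{\eta(s)-\eta(s_{ni})\}^2ds\le Cnm^{-2\varrho/d}=O(n^{-c}I_n).$$

For the self-adjoint operator $\mathbf A=\left(\begin{smallmatrix}0&A^*\\A&0\end{smallmatrix}\right)$, the first column of $(1+i\mathbf A)^{-1}$ is $(1-G,-iR)$. The resolvent identity therefore yields

$$\|G-\bar G\|^2+\|R-\bar R\|^2\le2\|A-\bar A\|^2.$$

It suffices to treat $\bar G$ and $\bar R$.

*Step 2: localization.* Put $\bar g=a^2/(1+a^2)\le g_n$ and $\bar h=a/(1+a^2)$. Let $\chi(\xi)=\chi_0(\xi/\omega^{3/4})$, where $\chi_0$ is smooth, radial, $[0,1]$-valued, zero for $|\xi|\le1$ and one for $|\xi|\ge2$.

For $\psi=a\chi$ or $\psi=\bar h\chi$, derivatives of order $k$ are bounded by $C_k\omega^{-3k/4}a$. Also $\int a^2=O(m)$. By Plancherel's theorem, the convolution kernel of $[\psi]$ has squared $L^2$ norm at most $C_km\omega^{-k/2}$ outside the ball of radius $\omega^{-1/2}$.

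Move every face of $D_n$ outward, or inward, by $\omega^{-1/2}$. Let $P^+$ and $P^-$ be the indicators of the resulting cubes, whose volumes are $V^\pm=V\{1+O(\omega^{-1/2})\}$. Since $\omega$ grows like a power of $n$,

$$\|P[\psi](1-P^+)\|+\|(1-P)[\psi]P^-\|=O(n^{-k})\quad\text{for every }k.\tag{6}$$

*Step 3: the trace.* In $\operatorname{tr}\bar G=\|\Omega^{-1/2}\bar A\|^2$, split

$$\bar A=\bar A[\chi]P^++\bar A[\chi](1-P^+)+\bar A[1-\chi].$$

Since $\bar A^*\bar A\le[a^2]$, we have $\bar G\le[\bar g]$. Thus $\|\Omega^{-1/2}\bar A[\chi]P^+\|^2\le V^+\int\bar g$. The second term is covered by (6).

For the third term, divide $D_n$ into $O(V\omega^{7d/8})$ cubes of side at most $\omega^{-7/8}$. The $k$th derivatives of $s\mapsto[1-\chi]k_s$ have $L^2$ norm $O(\omega^{3k/4})$. Replace this function on each cube by its Taylor polynomial of degree $k-1$. This approximates $\bar A[1-\chi]$ by an operator of rank $O(V\omega^{7d/8})$, with squared error $O(n\omega^{-k/4})$. The error is $o(1)$ for a large fixed $k$.

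The contraction $\Omega^{-1/2}\bar A[1-\chi]$ is then within $o(1)$ of an operator of this rank, so its squared norm is $O(V\omega^{7d/8})$. As $I_n\asymp V\omega^d$, we obtain

$$\operatorname{tr}\bar G\le V\int\bar g+O(n^{-c}I_n).$$

*Step 4: an approximate solution.* Let $R_0=[\bar h\chi]P^-$. By (6) and $\sup a=O(\sqrt n)$, we have $\bar A^*R_0=[\bar g\chi]P^-$ up to an error of norm $O(n^{-k})$ for every $k$. Using (6) again, and $\bar g^2+\bar h^2=\bar g$,

$$\begin{aligned}\|\bar R-R_0\|^2+\|\bar G-\bar A^*R_0\|^2&=\|\Omega^{1/2}(\bar R-R_0)\|^2\\&=\operatorname{tr}\bar G-2\langle\bar A,R_0\rangle+\|R_0\|^2+\|\bar A^*R_0\|^2\\&=\operatorname{tr}\bar G-V^-\int\bar g\,\{1-(1-\chi)^2\}+o(1).\end{aligned}$$

By Step 3, this is $O(n^{-c}I_n)$. Since $\bar G$ is self-adjoint, $\bar G\approx P^-[\bar g\chi]\approx P[\bar g\chi]$. Also $\bar R\approx PR_0\approx P[\bar h\chi]$, because

$$\|P[\bar h\chi]-PR_0\|^2=\|P[\bar h\chi]\|^2-\|PR_0\|^2=(V-V^-)\int\bar h^2\chi^2+o(1).$$

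Finally, $\bar g\chi/g_n$ and $\bar h\chi/h_n$ are $1+O(\omega^{-3/2})$ for $|\xi|\ge2\omega^{3/4}$. On the remaining ball, of volume $O(\omega^{3d/4})$, all four symbols are bounded by one. ∎

If $|\psi(\xi)|\le C/(1+|\xi|)$, splitting at $|\xi|=\omega^{1/2}$ shows that $V\int g_n\psi^2=O(n^{-c}I_n)$. The symbol of $M_j-1$ satisfies this condition. So Lemma 1 gives

$$G[\psi]\approx0,\qquad GM_j\approx P[g_n],\qquad RM_j\approx P[h_n].\tag{7}$$

The matrix $Q=\Sigma^{-1/2}K\Sigma^{-1/2}$ has the same nonzero eigenvalues as $G$. By (5),

$$\operatorname{tr}Q=\|G\|^2+\|R\|^2\sim I_n,\qquad\operatorname{tr}Q^2\sim(1-\gamma)I_n.\tag{8}$$

For Hilbert–Schmidt operators $X$ and $X'$, the variable $\langle XW_j,X'W_k\rangle$ has mean $1_{\{j=k\}}\langle X,X'\rangle$ and variance at most $2\|X^*X'\|^2$. Put $w_j=\Sigma^{-1}x_j$, so that $S^*w_j=GM_jW_j$ and $Jw_j=RM_jW_j$. By (4), (5) and (7),

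$$w_j'w_k/I_n=\gamma1_{\{j=k\}}+O(n^{-c}),\qquad x_j'\Sigma^{-1}x_j/I_n=1+O(n^{-c}).\tag{9}$$

Define

$$T_{nj}=w_j'e/\sqrt{I_n},\qquad U_{nj}=W(\Gamma_nW_j),\qquad B_{nj}=w_j'\varepsilon/|w_j|.$$

Given $\mathcal W=(W_1,\dots,W_p)$, the $B_{nj}$ are jointly Gaussian and standard normal. Under (C2)(a), they are conditionally independent over $n$. Since $w_j'\eta=W(GM_jW_j)$ and $E\{W(XW_j)^2\}=\|X\|^2$, (4), (7) and (9) give

$$T_{nj}=\sqrt{1-\gamma}\,U_{nj}+\sqrt\gamma\,B_{nj}+O(n^{-c}).\tag{10}$$

### 3.3 Estimated Covariance Parameters

As in [2, 11], we work with the nugget and the high-frequency scale $b$. We do not need $\kappa$ to be estimated consistently.

**Lemma 2** *If $\alpha\in\mathcal A^c$, then $\Delta_n(\alpha)=\sum_{j\in\alpha\setminus\alpha^c}T_{nj}^2+O(n^{-c})$. Otherwise, $\Delta_n(\alpha)\le-cI_n$ for all large $n$.*

*Proof.* Write $(y,z)_\theta=y'\Sigma(\theta)^{-1}z$, with norm $|\cdot|_\theta$, and put $\ell_\theta(y)=\log\det\Sigma(\theta)+|y|_\theta^2$. Let $x_0$ be the vector of ones and $u_j=x_j/|x_j|_\theta$.

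We have $|x_0|_\theta^2\ge1/\Sigma(\theta)_{11}\ge c$. For $j\ge1$, (3) and (9) give $|x_j|_\theta^2\asymp I_n$. Let $y$ be $e$, or $x_k$ with $k\notin\{0,j\}$. By (3) and (8), $E(x_j,y)_\theta^2$ is $O(I_n)$ for $j\ge1$ and $O(|x_0|_\theta^2)$ for $j=0$.

It follows from (4) that $(u_j,y)_\theta=O(\log n)$, and that the Gram matrix of $u_0,\dots,u_p$ is $1+O(n^{-c})$, uniformly on $\Theta$. With $e_\alpha=e+\sum_{k\in\alpha^c\setminus\alpha}\beta_kx_k$, we obtain

$$\ell(\alpha,\theta)=\ell_\theta(e_\alpha)-\sum_{j\in\alpha\cup\{0\}}(u_j,e_\alpha)_\theta^2+O(n^{-c})\tag{11}$$

uniformly on $\Theta$, where the sum is $O(\log^2n)$.

*Correct models.* Here $e_\alpha=e$. For $\theta=(v,b,\kappa)$, put $y=v-1$, $z=b/b_\eta-1$ and $\tau(\theta)=|y|+|z|$. Then

$$\Psi_\theta:=\Sigma^{-1/2}\Sigma(\theta)\Sigma^{-1/2}-1=y(1-Q)+zQ+\tilde\Psi_\theta,$$

where $\tilde\Psi_\theta=\Sigma^{-1/2}S[\psi_\theta]S^*\Sigma^{-1/2}$ and $|\psi_\theta(\xi)|\le C/(1+|\xi|^2)$. By (7), there is $c_1>0$ such that $I_n\ge n^{4c_1}$ for large $n$ and

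$$\sup_\Theta\|\tilde\Psi_\theta\|^2\le\sup_\Theta\|G[\psi_\theta]\|^2=O(n^{-3c_1}I_n).$$

By (8) and $I_n=o(n)$,

$$\|y(1-Q)+zQ\|^2=y^2\operatorname{tr}(1-Q)^2+2yz\operatorname{tr}(Q-Q^2)+z^2\operatorname{tr}Q^2\ge cI_n\tau(\theta)^2.$$

Hence, for large $n$, $\|\Psi_\theta\|^2\ge n^{c_1}$ outside $\Theta_n=\{\theta\in\Theta:\tau(\theta)\le n^{-c_1}\}$. The eigenvalues $\mu_i$ of $1+\Psi_\theta$ lie in $[c,C]$, so

$$E\exp\big[\{\ell_{\theta_0}(e)-\ell_\theta(e)\}/4\big]=\prod_i\Big(\frac{2\sqrt{\mu_i}}{1+\mu_i}\Big)^{1/2}\le\exp(-c\|\Psi_\theta\|^2).$$

Markov's inequality on a net shows that eventually $\ell_\theta(e)-\ell_{\theta_0}(e)\ge\log^3n$ throughout $\Theta\setminus\Theta_n$. By (11), the minimizers of $\ell(\alpha,\cdot)$ eventually lie in $\Theta_n$, for every correct $\alpha$.

For $\theta\in\Theta_n$, consider

$$\Xi=\Sigma^{1/2}\{\Sigma(\theta)^{-1}-\Sigma^{-1}\}x_j=-(1+\Psi_\theta)^{-1}\Psi_\theta\Sigma^{-1/2}x_j.$$

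It satisfies $E|\Xi|^2\le C\{\tau(\theta)^2I_n+\|\tilde\Psi_\theta\|^2\}=O(n^{-c}I_n)$. Replacing $\theta_0$ by $\theta$ changes $(x_j,e)_{\theta_0}$ by $\Xi'\Sigma^{-1/2}e$, and $|x_j|^2_{\theta_0}$ by $\Xi'\Sigma^{-1/2}x_j$. These changes have second moments $O(n^{-c}I_n)$ and $O(n^{-c}I_n^2)$, respectively.

By (4) and (9), $(u_j,e)_\theta=T_{nj}+O(n^{-c})$ uniformly on $\Theta_n$. So (11) gives, uniformly there,

$$\ell(\alpha^c,\theta)-\ell(\alpha,\theta)=\sum_{j\in\alpha\setminus\alpha^c}T_{nj}^2+O(n^{-c}).$$

The difference of the two minima has the same expansion.

*Incorrect models.* Let $\Sigma_\alpha=\operatorname{var}(e_\alpha)$, so that $cK\le\Sigma_\alpha-\Sigma\le CK$. Put $\ell^*=\log\det\Sigma_\alpha+e_\alpha'\Sigma_\alpha^{-1}e_\alpha$. The likelihood ratio $\exp[\{\ell^*-\ell_\theta(e_\alpha)\}/2]$ has mean one. Markov's inequality on a net and (11) give

$$\min_\Theta\ell(\alpha,\theta)\ge\ell^*-O(\log^2n).$$

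Next, $\log\det\Sigma_\alpha-\log\det\Sigma\ge\log\det(1+cQ)\ge cI_n$. The variable $e_\alpha'\Sigma_\alpha^{-1}e_\alpha-e'\Sigma^{-1}e$ has mean zero and variance

$$4\operatorname{tr}\{\Sigma_\alpha^{-1}(\Sigma_\alpha-\Sigma)\}=O(I_n).$$

By (4), eventually $\ell^*\ge\ell_{\theta_0}(e)+cI_n$. Since $\min_\Theta\ell(\alpha^c,\theta)\le\ell_{\theta_0}(e)$, the claim follows. ∎

### 3.4 The Two Components of the Score

**Lemma 3** *On an extension of the probability space there are continuous processes $Y_j$ as in Theorem 1 with $U_{nj}=Y_j(\log n)+O(n^{-c})$.*

*Proof.* Formula (5) holds for real $n\ge1$, so $r$ is a covariance function. It admits continuous paths because $1-r(t)=O(|t|)$.

Given $\mathcal W$, the $U_{nj}$ are zero-mean Gaussian with covariances $\langle\Gamma_nW_j,\Gamma_{n'}W_{j'}\rangle$. We have $\|\Gamma_n\|=1$, and the operator norm of $\Gamma_{n'}$ is $O(I_{n'}^{-1/2})$. By (4) and (5), uniformly in $n\le n'$, these covariances equal

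$$1_{\{j=j'\}}\,r(\log(n'/n))+O(I_{n'}^{-1/3}).$$

Take $n_k=k^{k_0}$, with a fixed integer $k_0$ so large that $I_{n_k}\ge k^9$ eventually. Along this subsequence, the matrix $F$ of covariance errors has entries $O(\max(k,k')^{-3})$. Let $\Lambda$ be the diagonal matrix of the absolute row sums of $F$, which are $O(k^{-2})$. By diagonal dominance, $\Lambda-F$ is nonnegative definite.

Given $\mathcal W$, add to $(U_{n_kj})$ an independent zero-mean Gaussian array $\zeta$ with covariance $\Lambda-F$. The sum has the conditional law of $(Y_j(\log n_k))+\zeta'$, where $\zeta'$ is an independent zero-mean Gaussian array with covariance $\Lambda$. By the transfer theorem [6, Theorem 6.10], this equality in law can be realized almost surely on an extension.

Both $\zeta_{kj}$ and $\zeta'_{kj}$ have conditional variance $O(k^{-2})$, so they are $O(k^{-1/2})$. This proves the claim along $n_k$. For $n_k\le n<n_{k+1}$, the differences $U_{nj}-U_{n_kj}$ and $Y_j(\log n)-Y_j(\log n_k)$ both have variance $2\{1-r(\log(n/n_k))\}=O(n^{-1/k_0})$. Apply (4). ∎

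Lemma 3 and (10) give

$$T_{nj}=\sqrt{1-\gamma}\,Y_j(\log n)+\sqrt\gamma\,B_{nj}+O(n^{-c}).\tag{12}$$

We next use Slepian's inequality [10]. If $M$ jointly Gaussian standard normal variables have pairwise correlations at most $\rho\in[0,1)$, comparison with an equicorrelated vector gives

$$P\{\text{their maximum}\le\sqrt{1-\rho}\,y-\sqrt\rho\,z\}\le\bar\Phi(z)+\exp\{-M\bar\Phi(y)\},\tag{13}$$

where $\bar\Phi$ is the standard normal upper tail.

**Lemma 4** *Almost surely:*

*(i) $(\sum_jB_{nj}^2)^{1/2}\le\sqrt{2\log n}+(\log n)^{-1/3}$ for all large $n$.*

*(ii) For all large $N$, all integers $L\in[\sqrt N,N]$ and all $j$,*

$$\max_{N\le n<N+L}B_{nj}\ge\sqrt{2\log L}-(\log N)^{-1/3}.$$

*Proof.* By (9), the covariance matrix of $(B_{nj})_j$ given $\mathcal W$ is $1+O(n^{-c})$. The conditional probability that (i) fails at $n$ is therefore $O(n^{-1}(\log n)^{p/2}\exp\{-(\log n)^{1/6}\})$, which is summable.

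For (ii), assume first (C2)(b). Let $F$ index the sites that design $n$ shares with design $n'\in[n/2,2n]$, and let $D_F$ be the union of their cells. By the Cauchy–Schwarz inequality, the squared conditional correlation of $B_{nj}$ and $B_{n'j}$ is at most $\sum_{i\in F}w_{ji}^2/|w_j|^2$. By (7),

$$E\sum_{i\in F}w_{ji}^2=\|1_{D_F}RM_j\|^2\le CI_n(|F|/n+n^{-c}).$$

By (4) and (9), the squared correlation is thus $O\{(|F|/n+n^{-c})\log n\}$, uniformly in $n'$.

Take $u=(\log N)^8$. From $[N,N+L)$, repeatedly choose an index $n$ and discard those whose designs share more than $n/u$ sites with design $n$. For large $N$, this yields $M\ge L(\log N)^{-17}$ indices with pairwise conditional correlations at most $\rho=(\log N)^{-3}$. Under (C2)(a), the whole interval has this property.

Apply (13) conditionally, with $z=3\sqrt{\log N}$ and $y=\sqrt{2\log L}-\frac12(\log N)^{-1/3}$. For large $N$, we have $M\bar\Phi(y)\ge\exp\{(\log N)^{1/7}\}$. So (ii) fails at $(N,L,j)$ with conditional probability at most $N^{-4}$. This is summable over $L\le N$ and $N$. ∎

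### 3.5 Proofs of the Main Results

We use the following theorem of Qualls and Watanabe [8]. Let $Y$ be a continuous zero-mean stationary Gaussian process. Suppose that its covariance is $1-C|t|^{a}+o(|t|^{a})$ at zero, with $C>0$ and $0<a\le2$, and $O(t^{-c})$ at infinity. For a positive increasing function $\phi$, the probability that $Y(t)>\phi(t)$ for arbitrarily large $t$ is zero or one according as

$$\int^\infty\phi(t)^{2/a-1}e^{-\phi(t)^2/2}\,dt$$

converges or diverges.

Our $r$ decays exponentially. It has $a=2$ if $\delta=0$, and $a=1$ if $\delta>0$, so $2/a-1=\iota$. Applying the theorem to $\sum_jv_jY_j$, for $v$ in finer and finer finite nets of the unit sphere, gives

$$\Big\{\sum_jY_j(t)^2\Big\}^{1/2}\le(1+o(1))\sqrt{2\log t}.\tag{14}$$

We also have

$$\sup_{t-t^{-3}\le t'\le t}|Y_j(t')-Y_j(t)|=O(1/t).\tag{15}$$

Indeed, $1-r(t)=O(|t|)$. By the Sudakov–Fernique and Borell inequalities, the oscillation on an interval of length $2k^{-3}$ exceeds $1/k$ with probability $O(e^{-ck})$. For $t\in[k,k+1]$, the windows in (15) are contained in $O(k^3)$ such intervals, and the Borel–Cantelli lemma applies.

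**Proof of Theorem 2.** We may assume that $\phi_n\ge2$. If (2) converges, this holds eventually. If (2) diverges, replacing $\phi_n$ by $\max(\phi_n,2)$ preserves divergence and only raises the level that $\Delta_n$ will be shown to exceed.

Let $\phi$ interpolate $\phi(\log n)=\phi_n$ linearly. The functions

$$\phi^\pm(t)=\phi(t)\pm1/\phi(t)-1/t$$

are positive and increasing for large $t$. Their test integrals converge exactly when (2) does. To see this, note that the integrands for $\phi$ and $\phi^\pm$ are comparable where $\phi(t)\le t$, and integrable on the remaining set. Moreover, $\log(n+1)-\log n\asymp1/n$.

*Suppose that (2) converges.* Then eventually $|Y_j(t)|\le\min\{\phi^-(t),2\sqrt{\log t}\}$. Treating separately the cases $\phi(t)\le3\sqrt{\log t}$ and $\phi(t)>3\sqrt{\log t}$, we get $|Y_j(t)|\le\phi(t)-t^{-1/4}$ eventually. By (12) and Lemma 4(i),

$$|T_{nj}|\le\sqrt{\lambda_n}-(\log n)^{-1/3}$$

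for all $j$ and all large $n$. By Lemma 2, eventually $\Delta_n(\alpha)<\lambda_n(p_\alpha-p_{\alpha^c})$ for every correct $\alpha\ne\alpha^c$. The same inequality holds for incorrect $\alpha$, since $\lambda_n=o(I_n)$. Hence $\hat\alpha_n=\alpha^c$ eventually.

*Suppose that (2) diverges.* Fix any $j$. There are arbitrarily large $t$ with $Y_j(t)>\phi^+(t)$. At these times, (14) forces $\phi(t)\le3\sqrt{\log t}$, and so $Y_j(t)>\phi(t)+t^{-1/4}$.

The interval $[e^{t-t^{-3}},e^t]$ contains $L\asymp e^tt^{-3}$ integers. By Lemma 4(ii), one of them satisfies $B_{nj}\ge\sqrt{2t}-O(t^{-1/3})$. Since $\log n\le t$ and $\phi_n\le\phi(t)$, (12) and (15) give

$$T_{nj}\ge\sqrt{\lambda_n}+(\log n)^{-1/3}\quad\text{infinitely often}.\tag{16}$$

Choose $j\notin\alpha^c$ with $\alpha^c\cup\{j\}\in\mathcal A$. By Lemma 2, $\Delta_n(\alpha^c\cup\{j\})>\lambda_n$ infinitely often. ∎

**Proof of Theorem 1.** Parts (i) and (ii) follow from Lemma 2 and (12). The upper bound in (iii) follows from (ii), (14), Lemma 4(i) and the triangle inequality. For the lower bound, apply (16), whose proof did not use $q=1$, with $j\in\alpha\setminus\alpha^c$ and $\phi_n=(1-\epsilon)\sqrt{2\log\log n}$. Then let $\epsilon\downarrow0$. Under (C2)(a), the conditional law of $(B_{nj})_n$ given $\mathcal W$ is a fixed product law, which gives the last assertion. ∎

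**Proof of the corollaries.** For Corollary 1, Theorem 1(i) excludes incorrect models. By Theorem 1(iii), each correct $\alpha\ne\alpha^c$ satisfies $\Delta_n(\alpha)\le(2\gamma+o(1))\log n$, while $\Delta_n(\alpha)>2\gamma\log n$ infinitely often. Compare these bounds with $q\lambda_n$, noting that $\gamma<1$.

In Corollary 2, BIC has $\phi_n=0$, so (2) diverges. For the displayed penalty, the terms of (2) have order $(\log\log n)^{\iota/2-a}/(n\log n)$. ∎

**Proof of Theorem 3.** Corollary 1 covers $\nu>d/2$. Let $\gamma\ge1/2$, and fix a small $\epsilon>0$.

*Upper bounds.* By Lemma 2, a mistake at a large $n$ requires $T_{nj}^2\ge\log n-o(1)$ for some $j$. By (12) and (14), it then requires

$$\sqrt\gamma\,|B_{nj}|\ge\sqrt{\log n}-(1+\epsilon)\sqrt{2(1-\gamma)\log\log n}.$$

The expected number of pairs $(n,j)$ with $3\le n\le N$ satisfying this inequality is at most

$$CN^{1-1/(2\gamma)}(\log N)\exp\big\{(1+\epsilon)\gamma^{-1}\sqrt{2(1-\gamma)\log N\log\log N}\big\}.$$

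By Markov's inequality along $N=2^k$ and monotonicity, the same bound holds almost surely with an extra factor $\log^2N$. Since $1-1/(2\gamma)=1/2-\nu/d$, both upper bounds follow.

*Lower bound for $\gamma>1/2$.* Cut $[N/2,N]$ into blocks of $L=\lceil N^{(1+\epsilon)/(2\gamma)}\rceil$ integers. By Lemma 4(ii), (12) and (14), each full block contains an $n$ with $T_{nj}>\sqrt{\log n}+1$, once $N$ is large. Taking $j\notin\alpha^c$ with $\alpha^c\cup\{j\}\in\mathcal A$, each such $n$ is a mistake. Thus $\mathcal E_N\ge cN/L$.

*Lower bound for $\gamma=1/2$.* Keep the same $j$. For an integer $k$, apply (13) to $Y_j$ at points spaced $\log^2k$ apart in $[(1-\epsilon)k,k]$, with

$$\rho=1/k,\qquad z=\log k,\qquad y=(1-\epsilon/2)\sqrt{2\log k}.$$

The resulting bounds are summable in $k$. Taking $k=\lfloor\log N\rfloor$, we find for every large $N$ a point $t\in[(1-\epsilon)k,k]$ with $Y_j(t)\ge(1-\epsilon)\sqrt{2\log t}$.

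Cut $[e^{t-t^{-3}},e^t]$ into blocks of $L=\lceil\exp\{t-2(1-2\epsilon)\sqrt{t\log t}\}\rceil$ integers. By Lemma 4(ii), each full block contains an $n$ with

$$B_{nj}\ge\sqrt{2t}-(1-2\epsilon)\sqrt{2\log t}-o(1).$$

By (12) and (15), $T_{nj}>\sqrt{\log n}+1$ at this $n$. Counting blocks gives

$$\mathcal E_N\ge ct^{-3}\exp\{2(1-2\epsilon)\sqrt{t\log t}\}.$$

Letting $\epsilon\downarrow0$ in each bound completes the proof. ∎
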